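# Faster Deterministic Parallel Algorithms for Weighted Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two deterministic parallel algorithms that find a maximum-weight matching in a bipartite graph with $n$ nodes and integral weights of absolute value at most $C$. The first is an interior-point algorithm. With unit-cost real arithmetic it runs in $O^*(\sqrt{n\log C})$ time on $n^3$ processors, improving the $O^*(\sqrt n\log C)$ bound that follows from the work of Lee and Sidford. The second runs in $O(\log n\log(nC))$ time on a CRCW PRAM with polynomially many processors and $O(\log(nC))$-bit words. For polynomially bounded weights this is $O(\log^2 n)$, the time bound of the randomized algorithm of Mulmuley, Vazirani, and Vazirani.

## 1 Introduction

This paper improves the deterministic parallel time needed to find a maximum-weight bipartite matching, both with few processors and with many. Goldberg, Plotkin, Shmoys, and Tardos [9] solved the problem in $O^*(\sqrt m\log C)$ time on $m^3$ processors. Here $n$ and $m$ count nodes and edges, the weights are integers in $[-C,C]$ with $C\ge2$, and $O^*$ hides factors polylogarithmic in $n$. Two lines of work have since improved their bound.

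The first line reduces the number of interior-point iterations. The barrier of Lee and Sidford [14] gives $O^*(\sqrt n\log C)$ iterations; see [3] for a randomized parallel implementation with little work. For sparse graphs, Cohen, Mądry, Sankowski, and Vladu [5] need $O^*(m^{3/7}\log C)$ iterations, and Axiotis, Mądry, and Vladu [1] need $m^{1/3+o(1)}\log C$ iterations of a more expensive kind. All these bounds are linear in $\log C$. For long weights they lose to the Hungarian method, which takes $O^*(n)$ time on $n^3$ processors.

Our first algorithm takes $O^*(\sqrt{n\log C})$ time on $n^3$ processors, counting real arithmetic operations at unit cost. If $\log C=n^a$, it beats all the bounds above by a polynomial factor for every $1/3<a<1$. When $m\ge n^{3/2}$ it does so for every $0<a<1$. For example, on dense graphs with $\log C=\sqrt n$, the time drops from $O^*(n)$ to $O^*(n^{3/4})$.

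The second line is algebraic. Karp, Upfal, and Wigderson [12] placed matching in RNC, and Mulmuley, Vazirani, and Vazirani [15] obtained randomized time $O(\log^2n)$ for polynomially bounded weights. In 2026, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf [4] proved that the bipartite problem with such weights is in NC. This approach uses many processors: even the improved decision procedure of Kopparty and Saraf [13] computes the rank of a matrix of order about $n^3$. In [4], a matching is found with the help of the weighted problem. The reductions we know for this step [7, 10] make $\Theta(\log n)$ successive rounds of calls, which gives $O(\log^3n)$ time if each call takes $O(\log^2n)$.

Our second algorithm finds a maximum-weight matching in $O(\log n\log(nC))$ time with polynomially many processors. For polynomially bounded weights it needs only a constant number of rounds of determinants. It is the faster of our two algorithms, but its processor count is a large polynomial. Neither algorithm puts the problem with unrestricted weights in NC.

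The first algorithm homogenizes the dual linear program and raises a lower bound on its optimum, as in the methods of Karmarkar [11] and of Todd and Burrell [20]. Nesterov and Nemirovski [17] bounded the length of a central path by the geometric mean of the change in the barrier and the logarithmic range of the path parameter. We use a discrete form of their argument. The new point is that, after homogenization and a small perturbation, the Lee–Sidford barrier changes by only $O^*(n+\log C)$, where the usual estimate is $O^*(n\log C)$. Vavasis and Ye [21] earlier used a well-conditioned constraint matrix to bound the number of iterations, by a larger polynomial independent of $C$.

The second algorithm takes from [4] the idea of replacing nodes by large blocks of a matrix, so that a small loss becomes harmless. It takes from [15] the use of a unique leading term. We obtain uniqueness from parallel edges with distinct values and complementary slackness, without subspace designs. The same device yields a fractional matching, to which we apply the rounding procedure of [9].

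Section 2 fixes notation and states the results we quote. Sections 3 and 4 give the two methods for finding an optimal dual solution together with a nearly complementary fractional matching. Section 5 converts such a pair into a matching and states the main theorems. Section 6 lists open problems.

## 2 Preliminaries

The input is a bipartite graph $G=(V,E)$ with sides $V_1,V_2$ and weights $w$. We discard edges of nonpositive weight and assume that some edge remains. The set of edges at a node $v$ is $\delta(v)$. We use standard facts on linear programming and on the total unimodularity of bipartite incidence matrices [19].

Our model is the CRCW PRAM. In Section 3, arithmetic operations, roots, and comparisons of real numbers have unit cost, and we do not analyze bit precision. In Section 4, words have $O(\log(nC))$ bits.

A *fractional matching* is a vector $f\ge0$ on $E$ with $f(\delta(v))\le1$ for all $v$. For a vector $y$ on $V$, define the *slacks* $\sigma_v(y)=y(v)$ for nodes and $\sigma_e(y)=y(u)+y(v)-w(e)$ for edges $e=uv$. We call $y$ a *cover* if all slacks are nonnegative. An edge is *tight* if its slack is zero.

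A *near-optimal pair* consists of an integral cover $y$ and a fractional matching $f$, supported on tight edges, such that
$$\sum_{v:\,y(v)>0}\bigl(1-f(\delta(v))\bigr)\le\tfrac12 .$$

We remove degeneracy by a classical perturbation. Let $\gamma=1/(6n)$, and let $b(v)=1$ on $V_1$ and $b(v)=1+\gamma$ on $V_2$. Consider the following dual programs, in which $f$ is indexed by $V\cup E$:

$$\textit{Matching:}\quad\text{maximize }\sum_e w(e)f(e)\quad\text{subject to } f(\delta(v))+f(v)=b(v)\text{ for all }v,\quad f\ge0;$$
$$\textit{Cover:}\quad\text{minimize } b^ty\quad\text{over all covers } y.$$

Their common optimal value is denoted by OPT.

**Lemma 2.1** For any integral weights, let $T\subseteq V\cup E$ be an optimal basis of *Matching*, with primal solution $f^*$ and dual solution $y^*$. Then $y^*$ is integral, $f^*(i)\ge\gamma$ for all $i\in T$, and every cover $y$ satisfies
$$b^ty-\mathrm{OPT}=\sum_{i\in T}f^*(i)\sigma_i(y)\ \ge\ \gamma\|y-y^*\|_\infty.\tag{1}$$
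In particular, $y^*$ is the only optimal cover.

*Proof:* By total unimodularity, the basis matrix has determinant $\pm1$ and its inverse has entries $0,\pm1$. Hence $y^*$ is integral and $f^*$ consists of multiples of $\gamma$.

Take a connected component $S$ of the graph on $V$ formed by the edges with $f^*(e)>0$. If $f^*(v)=0$ for all $v\in S$, then $|S\cap V_1|=(1+\gamma)|S\cap V_2|$. This is impossible, because $S$ is nonempty and $\gamma n<1$. Thus $S$ contributes at least $|S|-1$ edges and one node to the support of $f^*$. The support therefore has at least $n$ elements and equals $T$.

The equality in (1) follows from the constraints of *Matching*. The vector $y-y^*$ is obtained from $(\sigma_i(y))_{i\in T}$ by a matrix with entries $0,\pm1$, which gives the inequality. ∎

We next review the barrier used in Section 3. Let $A$ be an $N\times d$ matrix of rank $d$ with no zero row, and suppose that $Ax>0$ is feasible. Let $\mathcal K=\{x:Ax\ge0\}$. For $x$ interior to $\mathcal K$, let $A_x$ be $A$ with row $i$ divided by $(Ax)_i$, and let $r_i$ be the rows of $A_x$. The $\ell_q$ *Lewis weights* at $x$ are the unique positive numbers $\omega_i$ with
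$$r_i^tM_x^{-1}r_i=\omega_i^{2/q},\qquad M_x=A_x^t\Omega^{1-2/q}A_x,\qquad\Omega=\operatorname{diag}(\omega).$$
They are the leverage scores of $\Omega^{1/2-1/q}A_x$, so they are at most $1$ and sum to $d$.

**Lemma 2.2** [14] There are $q=\Theta(\log N)$ and $K=\log^{O(1)}N$, with $q\ge4$ and $K\ge1$, such that $F(x)=\frac K2\ln\det M_x$ is a self-concordant barrier for $\mathcal K$, and
$$\nabla F(x)=-KA_x^t\omega,\qquad KA_x^t\Omega A_x\preceq\nabla^2F(x)\preceq(q+1)KA_x^t\Omega A_x.$$

The derivative estimates in [14] are pointwise and do not require the polyhedron to be bounded.

**Lemma 2.3** [6] The Lewis weights can be computed deterministically to relative error $\varepsilon$ in $q^{O(1)}\log(N/\varepsilon)$ iterations. Each iteration computes the leverage scores of a row scaling of $A$ and updates the weights in parallel.

Write $\|\cdot\|_x$ for the norm given by $\nabla^2F(x)$ and $\|\cdot\|_x^*$ for its dual. The *center* of a vector $c$ is the minimizer of $c^tx+F(x)$, if one exists. We need two standard properties of self-concordant functions [16, Section 4.1].

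- **(S1)** If $r=\|h\|_x<1$, then $x+h$ is interior and $(1-r)^2\nabla^2F(x)\preceq\nabla^2F(x+h)\preceq(1-r)^{-2}\nabla^2F(x)$.
- **(S2)** If $x$ is the center of $c$ and $r=\|c'-c\|_x^*<1$, then $c'$ has a center $x'$, and $\|x'-x\|_x\le r/(1-r)$.

Put $\nu=Kd$. If $x$ is the center of $c$, then $c=KA_x^t\omega$. Hence $c$ is nonnegative on $\mathcal K$, and $c^tx=\nu$. The open unit balls in (S1) and (S2) now give, respectively,
$$\|p\|_x^*\le p^tx\quad\text{if $p$ is nonnegative on $\mathcal K$},\qquad\quad\|h\|_x\le c^th\quad\text{if }h\in\mathcal K.\tag{2}$$

## 3 Finding a Near-Optimal Pair by Path Following

We work with points $x=(y,\tau)$ of dimension $d=n+1$. The cone $\mathcal K$ is defined by the $N=n+m+1$ inequalities
$$s_v=y(v)\ge0,\qquad s_e=y(u)+y(v)-w(e)\tau\ge0,\qquad s_0=\tau\ge0.$$
Thus $y/\tau$ is a cover at every interior point.

Ordinary path following approaches $y^*$ by shrinking $n$ slacks, and pays for all of them at each bit of precision. On the cone, these slacks stay polynomially bounded and only $\tau$ has to grow. Other slacks grow with $\tau$, but a determinant charges once for a direction, however many constraints share it.

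Set $\kappa=4(q+1)$, $\eta=\gamma/(1000\kappa)$, and $\varepsilon=\eta/(10\kappa^2\sqrt\nu)$. Let $\tilde\omega$ approximate the Lewis weights at $x$ to relative error $\varepsilon$, and put
$$g(x)=-KA_x^t\tilde\omega,\qquad Q(x)=\tfrac K2A_x^t\tilde\Omega A_x.$$
Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\|g(x)-\nabla F(x)\|_x^*\le\varepsilon\sqrt\nu,\qquad Q(x)\preceq\nabla^2F(x)\preceq\kappa Q(x).\tag{3}$$

Each row of $A$ has at most three nonzero entries, so leverage scores are read off from the inverse of one matrix of order $n+1$. With fast matrix multiplication, inversion takes $O(\log^2n)$ time on $n^3$ processors [18]. By Lemma 2.3, $g(x)$ and $Q(x)$ can be computed in $O^*(1)$ time on $n^3$ processors.

We say that $\tilde x$ *tracks* $c$ if $c$ has a center $x$ and $\|\tilde x-x\|_x\le\eta$. Given such a point and a vector $p\ne0$, a *step* along $p$ replaces $c$ by $c-\lambda p$, where
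$$0<\lambda\le\bar\lambda=\frac1{20\sqrt{\kappa\,p^tQ(\tilde x)^{-1}p}}.$$
The step is *full* if $\lambda=\bar\lambda$.

**Lemma 3.1** The vector $c'=c-\lambda p$ has a center $x'$ with $\|x'-x\|_x<1$. A point tracking $c'$ can be computed in $O^*(1)$ time on $n^3$ processors. For a full step,
$$\lambda\|p\|_x^*\ge\frac1{21\kappa}\qquad\text{and}\qquad\lambda\,p^t(x'-x)\ge\frac1{(30\kappa)^2}.$$

*Proof:* Let $Q=Q(\tilde x)$. By (3) and (S1),
$$\frac1{21\kappa}\le\bar\lambda\|p\|_x^*\le\frac1{19\sqrt\kappa}.$$
By (S2), $x'$ exists and $\|x'-x\|_x\le1/(18\sqrt\kappa)$. It follows that $\|x'-\tilde x\|_{\tilde x}\le1/(16\sqrt\kappa)$.

Let $Z$ be the ball of radius $1/(8\sqrt\kappa)$ about $x'$ in the norm given by $Q$. It contains $\tilde x$, and every $z\in Z$ has $\|z-\tilde x\|_{\tilde x}<1/4$. Hence $Q/2\preceq\nabla^2F\preceq2\kappa Q$ on $Z$. Starting from $\tilde x$, iterate
$$z\leftarrow z-(2\kappa Q)^{-1}\bigl(c'+g(z)\bigr).$$
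With $\nabla F$ in place of $g$, an iteration multiplies the $Q$-distance to $x'$ by at most $1-1/(4\kappa)$. The error in $g$ adds at most $\varepsilon\sqrt\nu$. So the iterates stay in $Z$, and after $O(\kappa\log n)$ iterations the distance is at most $5\kappa\varepsilon\sqrt\nu$. At that point $\|z-x'\|_{x'}\le\eta$.

Finally, $\lambda p=\nabla F(x')-\nabla F(x)=H(x'-x)$, where $H$ is the average Hessian on the segment from $x$ to $x'$. By (S1), $H\preceq2\nabla^2F(x)$. Therefore
$$\lambda p^t(x'-x)=\lambda^2p^tH^{-1}p\ge\tfrac12\bigl(\lambda\|p\|_x^*\bigr)^2,$$
which gives the last claim. ∎

The next lemma is a discrete form of the estimate in [17].

**Lemma 3.2** Suppose that $k$ full steps along $p$ pass through the vectors $c+t_jp$, where $t_0>\dots>t_k>0$, with centers $x_j$. Put
$$W(x)=c^tx+F(x),\qquad D=W(x_0)-W(x_k),\qquad\Lambda=\log_2(t_0/t_k).$$
Then $k\le\Lambda+30\kappa\sqrt{D\Lambda}$.

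*Proof:* Let $\theta_j=(t_j-t_{j+1})/t_{j+1}$. Since $x_{j+1}$ minimizes $W(x)+t_{j+1}p^tx$, Lemma 3.1 gives
$$W(x_j)-W(x_{j+1})\ge t_{j+1}\,p^t(x_{j+1}-x_j)\ge\frac1{(30\kappa)^2\theta_j}.$$
Thus $\sum_j1/\theta_j\le(30\kappa)^2D$. We also have $\sum_j\log_2(1+\theta_j)=\Lambda$. Hence at most $\Lambda$ indices have $\theta_j\ge1$, and the remaining $\theta_j$ sum to at most $\Lambda$. By Cauchy–Schwarz, there are at most $30\kappa\sqrt{D\Lambda}$ remaining indices. ∎

To apply the lemma we must bound $D$. Let $c^*=(b,-\mathrm{OPT})$, and let $x^\circ=(1,\dots,1,1/C)$ be the starting point.

**Lemma 3.3** We have $F(x^\circ)\le K\bigl(\frac d2\ln N+\ln C\bigr)$. Every interior point $x=(y,\tau)$ satisfies
$$(c^*)^tx+F(x)\ge-Kn\ln(K/\gamma)-K\ln\tau.$$

*Proof:* At $x^\circ$, all node and edge slacks are at least $1$. So the entries of $A_{x^\circ}$ have absolute value at most $1$, except in the last column, where the bound is $C$. Since $M_x\preceq A_x^tA_x$, Hadamard's inequality gives $\det M_{x^\circ}\le N^dC^2$. This proves the first claim.

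For the second, take the rows of $A$ indexed by the basis $T$ of Lemma 2.1, together with the row of $\tau$. They form a square matrix of determinant $\pm1$. The corresponding rows of $A_xM_x^{-1/2}$ have length $\omega_i^{1/q}\le1$. Hadamard's inequality now gives
$$F(x)\ge-K\sum_{i\in T}\ln s_i-K\ln\tau.$$
By Lemma 2.1, $(c^*)^tx=\sum_{i\in T}f^*(i)s_i\ge\gamma\sum_{i\in T}s_i$. Add the two bounds and use $\gamma s-K\ln s\ge-K\ln(K/\gamma)$. ∎

Figure 1 describes the algorithm. The first loop reaches the center of $c_0=(b,0)$. The second decreases the last coordinate of $c$ toward $-\mathrm{OPT}$. Each step also updates the tracking point $\tilde x=(\tilde y,\tilde\tau)$ by Lemma 3.1.

> **procedure** *Follow*
> 1. Set $\tilde x\leftarrow x^\circ$, $c_1\leftarrow-g(x^\circ)$, and $c\leftarrow c_1$.
> 2. While $c\ne c_0$, take a full step along $c_1-c_0$, shortened if it would pass $c_0$.
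> 3. While $\tilde\tau<8\nu/\gamma$, take a full step along $e_\tau=(0,\dots,0,1)$.
> 4. Round $\tilde y/\tilde\tau$ to the nearest integral vector $y$.
> 5. Set $f(e)\leftarrow K\tilde\omega_e/\bigl((1+2\gamma)s_e(\tilde x)\bigr)$ on edges tight for $y$, and $f(e)\leftarrow0$ elsewhere. Return $(y,f)$.

*Figure 1: Following centers in the cone of covers*

**Lemma 3.4** *Follow* takes $O^*(\sqrt{n\log C}+\log C)$ steps.

*Proof:* The point $x^\circ$ is the center of $-\nabla F(x^\circ)$, so it tracks $c_1$ by (3), (S1), and (S2). By Lemma 3.2, it suffices to show that each loop has $D=O^*(n+\log C)$ and $\Lambda=O(\log(nC))$, apart from a constant number of steps.

In the first loop the vectors are $c_0+t(c_1-c_0)$, with $t$ decreasing from $1$, and $W(x)=c_0^tx+F(x)$. The first center $x_0$ has $2x^\circ-x_0\in\mathcal K$ by (S1), so $c_0^tx_0\le4n$. As it is the center of $c_1$,
$$F(x_0)\le F(x^\circ)+c_1^tx^\circ\le F(x^\circ)+2\nu.$$
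Since $\mathrm{OPT}\ge1$, Lemma 3.3 shows that everywhere
$$W\ge\tau-K\ln\tau-Kn\ln(K/\gamma)\ge-Kd\ln(K/\gamma).$$
This bounds $D$.

For $t\le1/2$, the center satisfies $(1-t)c_0^tx+tc_1^tx=\nu$, so $b^ty\le2\nu$. Every slack is then at most $2\nu$. The slacks of $x^\circ$ are at least $1/C$, and hence $c_1^tx\le4\nu^2C$. By (2), $\|c_1-c_0\|_x^*\le(nC)^{O(1)}$, and by Lemma 3.1 a full step has length at least $(nC)^{-O(1)}$. Thus every full step starts at $t\ge(nC)^{-O(1)}$. Omitting the last full step and the shortened step gives the bound on $\Lambda$.

In the second loop the vectors are $c^*+te_\tau$, starting from $t=\mathrm{OPT}\le2nC$. The algorithm does not need to know $t$. The first center has $\tau\le\nu$. By (S1), $\tau$ at a center is at most $2\tilde\tau$, and a step at most doubles it. So every center visited has $\tau\le32\nu/\gamma$. Apply (2) to $h=(y^*,1)\in\mathcal K$:
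$$t=(c^*+te_\tau)^th\ge\|h\|_x\ge\frac1{\|e_\tau\|_x^*}\ge\frac1\tau.$$
Hence $t$ stays positive and $\Lambda=O(\log(nC))$.

Here $W(x)=(c^*)^tx+F(x)$. At the center of $c_0$, this is at most $c_0^tx^\circ+F(x^\circ)$. Lemma 3.3 and the bound on $\tau$ give $D=O^*(n+\log C)$. ∎

**Lemma 3.5** *Follow* returns a near-optimal pair.

*Proof:* Let $c$ be the final vector and $x$ its center. Since $2x-\tilde x\in\mathcal K$ and $t>0$,
$$b^t\tilde y-\mathrm{OPT}\,\tilde\tau\le c^t\tilde x\le2\nu.$$
By (1), $\|\tilde y/\tilde\tau-y^*\|_\infty\le2\nu/(\gamma\tilde\tau)\le1/4$. So $y=y^*$.

Put $\tilde f(i)=K\tilde\omega_i/s_i(\tilde x)$ for $i\in V\cup E$. If $\sigma_i(y^*)>0$, then $\sigma_i(y^*)\ge1$ and $s_i(\tilde x)\ge\tilde\tau/2$. The total of $\tilde f$ over these indices is at most $4\nu/\tilde\tau\le\gamma/2$.

Coordinate $v$ of $c+g(\tilde x)$ equals $b(v)-\tilde f(v)-\tilde f(\delta(v))$. By (S1) and (3), $\|c+g(\tilde x)\|_x^*\le4\eta$. The unit vector of coordinate $v$ lies in $\mathcal K$, so by (2) its norm is at most $b(v)\le2$. Therefore
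$$|b(v)-\tilde f(v)-\tilde f(\delta(v))|\le8\eta\le\gamma/2.$$

It follows that the tight edges at $v$ carry at most $1+2\gamma$ under $\tilde f$, and at least $1-\gamma$ if $y^*(v)>0$. After division by $1+2\gamma$ we have a fractional matching. It falls short by at most $3\gamma$ at each node with $y^*(v)>0$, and $3\gamma n=1/2$. ∎

## 4 Finding a Near-Optimal Pair by Determinants

In this section we consider bipartite multigraphs with positive integral node capacities $\beta$. A *$\beta$-matching* is a set of edges with at most $\beta(v)$ members at each node $v$. A *bundle* is a set of parallel edges with pairwise distinct weights.

**Lemma 4.1** Suppose the edges of a bipartite multigraph are partitioned into $\mu$ bundles. Then there is an edge set $X$ with two properties.

1. Every maximum-weight $\beta$-matching contains $X$ and at most $\mu$ other edges.
2. Every other edge set with the same degrees as $X$ has smaller weight.

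*Proof:* The linear relaxation of the $\beta$-matching problem is integral. Take optimal dual variables for the node constraints, and reduce each weight by the variables at its two ends. Let $X$ consist of the edges of positive reduced weight.

By complementary slackness, an optimal $\beta$-matching contains $X$ and no edge of negative reduced weight. Each bundle has at most one edge of reduced weight zero, which proves the first property.

On sets with given degrees, weight and reduced weight differ by a constant. A set of maximum reduced weight contains $X$, so if it has the degrees of $X$, it equals $X$. ∎

**Lemma 4.2** Suppose the size, capacities, and positive integral weights of a bipartite multigraph are $n^{O(1)}$. Then the maximum weight $z$ of a $\beta$-matching can be computed in $O(\log^2n)$ time on $n^{O(1)}$ processors.

*Proof:* Let there be $\mu\ge1$ edges, with weights at most $U$. Put $L=3\mu U$ and $M=3\mu L$. Replace each edge $e$ by a bundle of $L$ copies, of *values* $Mw(e)-r$ for $r=1,\dots,L$, and multiply the capacities by $L$. Number the copies $1,\dots,\mu L$.

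Dividing multiplicities by $L$ turns an $L\beta$-matching into a fractional solution of the original problem. Thus its value is at most $LMz$. Conversely, all copies of the edges of an optimal $\beta$-matching together have value at least $LMz-\mu L^2$. So the set $X$ of Lemma 4.1 has value at least
$$LMz-\mu L^2-\mu MU=LM\bigl(z-\tfrac23\bigr).$$

For $a=1,2$, define a matrix $P_a$ with one column for each copy $k$. Its rows are the pairs $(v,j)$ with $v\in V_a$ and $0\le j<L\beta(v)$. The entry is $k^j$ if copy $k$ meets $v$, and zero otherwise. With an indeterminate $\xi$, let
$$B=P_1\operatorname{diag}\bigl(\xi^{\mathrm{value}(k)}\bigr)P_2^t.$$
By the Cauchy–Binet formula, the square minor on rows $R_1$ and columns $R_2$ equals
$$\sum_{|S|=|R_1|}\xi^{\mathrm{value}(S)}\det P_1[R_1,S]\,\det P_2[R_2,S].$$
The term of $S$ vanishes unless its degree at every node $v$ equals the number of pairs $(v,j)$ chosen. Such a set is an $L\beta$-matching, so every minor has degree at most $LMz$.

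Now choose the pairs $(v,j)$ with $j<\deg_X(v)$. Only sets with the degrees of $X$ contribute. The coefficient of the term of $X$ is, up to sign, a product of nonzero Vandermonde determinants. All other terms have smaller degree by Lemma 4.1. So this minor has degree $\mathrm{value}(X)$.

The largest degree $\Delta$ of a minor therefore satisfies $z=\lceil\Delta/(LM)\rceil$. The polynomial $\det(I+BB^t)$ is the sum of the squares of all square minors of $B$, including the empty one. Nonzero squares have positive leading coefficients, so its degree is $2\Delta$. The order of $I+BB^t$, the degrees of its entries, and the bit lengths of their integral coefficients are all $n^{O(1)}$. Such a determinant can be computed in $O(\log^2n)$ time on $n^{O(1)}$ processors [2]. ∎

We handle long weights by scaling, as in [8]. Only covers pass from one scale to the next.

**Lemma 4.3** The cover $y^*$ can be computed in $O(\log n\log(nC))$ time on $n^{O(1)}$ processors.

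*Proof:* Suppose first that the weights are $n^{O(1)}$. In *Matching*, replace $b$ by the integral vector $b/\gamma$. By Lemma 2.1, all basic variables are now at least $1$. Increasing the capacity of one node $v$ by $1$ changes each of them by at most $1$. The basis therefore stays optimal, and the optimum increases by exactly $y^*(v)$.

Giving every edge $6n+2$ parallel copies turns these $n+1$ programs into $\beta$-matching problems. One parallel round of Lemma 4.2 then yields $y^*$.

For general weights, let $\rho=2^{\lceil\log_2n\rceil}$ and $w_k=\lfloor w/\rho^k\rfloor$. Let $y_k$ be the optimal cover for $w_k$, of value $\mathrm{OPT}_k$. If $\rho^k>C$, then $y_k=0$.

Given $y_{k+1}$, the vector $\hat y=\rho(y_{k+1}+\mathbf 1)$ is a cover for $w_k$. Since $w_k\ge\rho w_{k+1}$,
$$b^t\hat y\le\rho\,\mathrm{OPT}_{k+1}+4n^2\le\mathrm{OPT}_k+4n^2.$$
By (1), $\|\hat y-y_k\|_\infty\le R$, where $R=24n^3$. Put $\ell(v)=\max(0,\hat y(v)-R)$, so that $0\le\ell\le y_k$.

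Then $y_k-\ell$ is the optimal cover for the weights $w_k(uv)-\ell(u)-\ell(v)$. These are at most $2R$, because $\hat y$ is a cover, and the nonpositive ones can be discarded. Hence $y_k$ can be found in $O(\log^2n)$ time. There are $O(\log(nC)/\log n)$ scales. ∎

**Lemma 4.4** Given $y^*$, a near-optimal pair can be computed in $O(\log^2n)$ time on $n^{O(1)}$ processors.

*Proof:* Let $P=\{v:y^*(v)>0\}$. For a tight edge $e$, let $w'(e)\in\{1,2\}$ be the number of its ends in $P$. By complementary slackness, the edge part of $f^*/(1+\gamma)$ is a fractional matching on tight edges of $w'$-weight at least $|P|/(1+\gamma)>|P|-1$. By integrality, some matching of tight edges covers $P$.

Put $L=4m$ and $M=mL^2+1$. Replace each tight edge $e$ by $L$ copies of weights $Mw'(e)-r$ for $r=1,\dots,L$, and give every node capacity $L$. Since $M$ exceeds the sum of all the subtracted terms, every optimal solution has degree $L$ at every node of $P$.

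Let $Y$ be the set of copies that belong to all optimal solutions. These are the copies whose deletion lowers the optimum, so one parallel round of Lemma 4.2 finds $Y$. By Lemma 4.1, an optimal solution has at most $m$ copies outside $Y$.

Let $f(e)$ be the number of copies of $e$ in $Y$, divided by $L$. This is a fractional matching on tight edges, and its total shortfall on $P$ is at most $2m/L=1/2$. ∎

## 5 The Finish-Up Stage

It remains to obtain an integral matching. We use the rounding procedure of Goldberg, Plotkin, Shmoys, and Tardos, which builds on Gabow's edge-coloring method.

**Lemma 5.1** [9, Lemmas 4.2 and 4.4] Suppose we are given a fractional bipartite matching whose weight is within $1/2$ of the maximum, for integral weights bounded by $C$. Then a maximum-weight matching can be found in $O(\log n\log(nC))$ time on $m$ processors.

**Lemma 5.2** A near-optimal pair $(y,f)$ can be converted into a maximum-weight matching in $O(\log^2n)$ time on $m$ processors.

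*Proof:* Keep only the tight edges, and weight each by the number of its ends in $P=\{v:y(v)>0\}$. In these weights, $f$ has weight at least $|P|-1/2$ and no matching has weight above $|P|$. By integrality the maximum is $|P|$, so Lemma 5.1 finds a matching of tight edges that covers $P$. Its original weight is $\sum_vy(v)$. Since $y$ is a cover, no matching weighs more. ∎

**Theorem 5.3** On a PRAM with unit-cost real arithmetic, a maximum-weight bipartite matching can be found deterministically in $O^*(\sqrt{n\log C})$ time using $n^3$ processors.

*Proof:* If $\log C\le n$, then $\log C\le\sqrt{n\log C}$, and the claim follows from Lemmas 3.1, 3.4, 3.5, and 5.2. Otherwise use the Hungarian method. It makes at most $n$ shortest-path computations, each taking $O^*(1)$ time on $n^3$ processors by repeated squaring, and $n\le\sqrt{n\log C}$. ∎

**Theorem 5.4** On a CRCW PRAM with $O(\log(nC))$-bit words, a maximum-weight bipartite matching can be found deterministically in $O(\log n\log(nC))$ time using $n^{O(1)}$ processors.

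*Proof:* Apply Lemmas 4.3, 4.4, and 5.2 in turn. ∎

**Corollary 5.5** A maximum-cardinality bipartite matching can be found deterministically in $O(\log^2n)$ time on a CRCW PRAM with $n^{O(1)}$ processors.

## 6 Conclusions

With $n^3$ processors, we reduced the dependence of the interior-point time bound on the weights from $\log C$ to $\sqrt{\log C}$. With polynomially many processors, we reached the $O(\log^2n)$ bound of [15] deterministically for polynomially bounded weights. We close with two questions.

The first is how much of the gap between Theorems 5.3 and 5.4 can be closed. Deterministic time $O^*(\log C)$ on $n^3$ processors would combine their advantages, and $O^*(\sqrt n+\log C)$ would be a first step.

The second concerns circuit depth. Corollary 5.5 is a bound on PRAM time and does not place the search problem in $\mathrm{NC}^2$. The fractional matching needs only a constant number of rounds of determinants, but rounding it takes $\Theta(\log n)$ rounds of list ranking. A rounding procedure in $\mathrm{NC}^2$ would settle the question.
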